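\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}

\title{Online Convex Optimization on an Oracle Budget:\\ a Threshold at $d^2$ Calls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online learner that must play inside a convex set $K\subset\R^d$ usually projects onto $K$, or calls a cheaper oracle, in each of its $T$ rounds. We determine, up to logarithmic factors, how many calls are needed in total against an adaptive adversary.

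With $Q\lesssim d^2/\log d$ projections, no deterministic learner improves on mini-batched gradient descent. Past $d^2$ calls, the regret falls exponentially in $Q/d^2$. A deterministic procedure attains the optimal $O(\sqrt T)$ regret, with no dimension factor, from $O(d^2\log T)$ projections. For $T\ge\mathrm{poly}(d)$, even randomized learners need $\Omega(d^2\log T/\log d)$. The complexity remains $\tilde\Theta(d^2)$ with a separation oracle, and with only a membership oracle. Linear optimization is an exception: deterministic learners need $\tilde\Omega(d^{5/2})$ such calls.
\end{abstract}

\section{Introduction}

In online convex optimization (OCO), a learner repeatedly plays a point of a convex set $K\subset \R^d$ and pays a convex loss chosen by an adversary. Projected gradient descent has the optimal regret $O(\sqrt T)$ \cite{zinkevich,abernethy}, but it projects onto $K$ in every round, and this is often its dominant cost. We ask how many calls to an oracle for $K$ are needed over the whole horizon, if all plays must be feasible and the regret must stay optimal.

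The question has a long history in stochastic optimization. There, $O(\log T)$ projections suffice for smooth and strongly convex objectives \cite{zhang}, and one suffices if a constraint function can be evaluated at every step \cite{mahdavi}. For adversarial convex losses, \emph{projection-free} methods replace each projection by other oracle calls, and those with $\sqrt T$ regret may make order $T$ calls or more \cite{mhammedi22,garberkretzu,lu,mhammedi24}. Recent lower bounds for linear optimization oracles describe the best possible dimension-free guarantees \cite{aggarwal,sinha,weibel}. This leaves the question of what a budget of $Q$ calls can buy in a given dimension.

We show that the answer changes at $Q\approx d^2$. Let $R(Q)$ be the best worst-case regret of a deterministic learner with $Q\geq1$ projections, for $1$-Lipschitz losses and sets in the unit ball. For large $d$ and universal constants $c,C$,
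\begin{align*}
R(Q)&\asymp T/\sqrt Q &&\text{if } Q\le\min\{T,\ c\,d^2/\log d\},\\
T\,d^{-C(1+Q/d^2)}\ \lesssim\ R(Q)&\lesssim \sqrt T+T\,e^{-cQ/d^2} &&\text{for all } Q.
\end{align*}
The rate $T/\sqrt Q$ is that of gradient descent on $Q$ mini-batches. The lower bound on the second line also holds for randomized learners, and both lower bounds allow any mix of the four standard oracles. In the other direction, $\tilde O(d^2)$ membership queries already give optimal regret. Up to logarithms, a yes-or-no answer is therefore as useful as a projection for this purpose.

Our procedure plays in the convex hull of a few tested points. It deliberately overshoots in the direction in which the losses have recently drifted, so that a drift large enough to make the tested points obsolete also earns negative regret. One potential records both this gain and the shrinking of an outer approximation of $K$. It can drop by a constant factor only $O(d\log T)$ times.

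The delicate step is to pay only $O(d)$ calls for each drop. The hull of $2d$ points on the axes of an ellipsoid contains just a $1/\sqrt d$ multiple of that ellipsoid, which is too little to profit from a long drift. We therefore overshoot on two time scales. The short scale stays inside this hull, and the long scale needs fewer than $d$ further points. For the lower bounds, we show that a learner needs about $d$ usable points to respond to all directions, and that the adversary can make its points unusable about $d$ times.

\paragraph{Further Background.}
Online Frank--Wolfe has regret $O(T^{3/4})$ with one linear optimization per round \cite{hazankale}, and this is the optimal dimension-free rate \cite{sinha,weibel}. The closest work to ours is that of Aggarwal \cite{aggarwal}, who studies total budgets for that oracle and proves a dimension-free lower bound of order $T/Q^{1/4}$. With $\tilde O(1)$ separation calls per round, Mhammedi \cite{mhammedi24} obtains regret $\tilde O(\sqrt{dT}+\kappa d)$, where $\kappa$ is the asphericity of $K$. For oblivious linear losses, the lazy leader of Kalai and Vempala \cite{kalai} makes order $\sqrt T$ calls.

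Several ingredients below are borrowed. Our potential is a form of continuous exponential weights, integrated over the learning rate as in \cite{koolen}. Our cuts are those of the center-of-gravity method \cite{grunbaum,nemirovski}. Exponential weights, cuts and negative regret were combined for convex bandits in \cite{bubeck}. Losses orthogonal to the learner's play come from \cite{abernethy}, and were used in \cite{chen} to prove a $T/\sqrt Q$ bound for learners that switch at most $Q$ times; our learners switch freely. The principle that a feasible learner is confined to the hull of the points it has seen is proved for linear optimization in \cite{aggarwal}. Using a simplex to slow down linear optimization is standard \cite{jaggi}.

\section{Setup and Preliminaries}

\paragraph{Protocol.}
Let $B$ be the Euclidean unit ball and let $K\subseteq DB$ be a nonempty compact convex subset of $\R^d$. In round $t=1,\dots,T$, with $T\ge2$, the learner may call an oracle, then plays $x_t$, and then sees a convex $G$-Lipschitz loss $f_t:\R^d\to\R$. The loss may depend on $x_1,\dots,x_{t-1}$. The regret is
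\[
\Reg_T\doteq\sum_{t=1}^T f_t(x_t)-\min_{u\in K}\sum_{t=1}^T f_t(u).
\]
Our procedures use only one subgradient of $f_t$ at the played point.

\paragraph{Oracles.}
On a query $q\in\R^d$, the \emph{projection} oracle returns the point of $K$ nearest to $q$. The \emph{membership} oracle says whether $q\in K$. The \emph{separation} oracle does the same, and if $q\notin K$ it also returns $a$ with $\ip{a}{u-q}<0$ for all $u\in K$. The \emph{linear optimization} oracle returns a maximizer of $\ip q\cdot$ over $K$. For membership and separation we assume, as usual, that $rB\subseteq K$ for a known $r>0$, and we set $\kappa\doteq D/r$.

\begin{definition}
A \emph{learner with budget $Q$} knows $d,T,G,D$, and $r$ if one is given. For every $K$ consistent with this knowledge, every valid oracle and every adversary, it makes at most $Q$ calls in total, and almost surely all its plays lie in $K$.
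\end{definition}

Only oracle calls are counted; other computation is free.

\paragraph{Additional Notation.}
$B^k$ is the unit ball of $\R^k$ and $e_i$ is a coordinate vector. The symbols $c$, $C$, $d_0$ in theorem statements, and the constants hidden in $\lesssim$ and $O(\cdot)$, are positive and universal.

\section{Procedure}

\paragraph{Tests.}
All oracles will be used through one interface.

\begin{definition}\label{def:test}
Let $U\subseteq DB$ be a compact convex set that contains a ball of radius $D/\kappa$. A \emph{test for $U$} takes a point $q$ and either accepts it or rejects it. It may accept only if $\norm q\le D$. When it rejects, it returns $a\ne0$ such that $\ip a{u-q}\le0$ for all $u\in U$.
\end{definition}

The procedure outputs convex combinations $x_t$ of accepted points. After each output it receives a vector $\ell_t$ with $\norm{\ell_t}\le G$, which may depend on $x_t$.

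\paragraph{Key Potential.}
Fix
\[
\delta\doteq10^{-3},\qquad \eta\doteq\frac{D}{G\sqrt T},\qquad \gamma\doteq24\eta G^2,\qquad \beta_0\doteq\frac{\delta^2}{2\eta G^2}.
\]
We maintain a convex set $O$ with $U\subseteq O\subseteq DB$. After $t$ rounds, let
\begin{equation}\label{eq:potential}
\psi_t(u)\doteq\sum_{i\le t}\ip{\ell_i}{x_i-u}-\frac{\norm u^2}{2\eta}-\gamma t,
\qquad
\Phi\doteq\int_0^{\beta_0}\!\!\int_O\beta^{d+2}e^{\beta\psi_t(u)}\,du\,d\beta .
\end{equation}
Dividing the integrand by $\Phi$ gives a probability law for the pair $(u,\beta)$. Under this law, define
\begin{equation}\label{eq:frame}
b\doteq\E\beta,\qquad \mu\doteq\frac{\E[\beta u]}b,\qquad Y\doteq\beta(u-\mu),\qquad A\doteq(\E YY^\top)^{1/2},\qquad q(w)\doteq \mu-\frac{12}{b}Aw .
\end{equation}
The matrix $A$ is symmetric and positive definite. Computing these quantities takes no oracle calls.

\paragraph{Test-and-Cut.}
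Algorithm~\ref{alg:main} runs in phases, and recomputes \eqref{eq:frame} only when a phase starts. The vector $v$ sums the rescaled gradients of the current phase, and $\Delta$ sums those since the last reset. These are the two time scales mentioned earlier.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\textsf{Test-and-Cut}}\label{alg:main}
\textbf{Input:} $T$, $G$, $D$ and a test. Set $O=DB$ and $t=0$.\;
\While{$t<T$}{
Start a phase: compute \eqref{eq:frame}, and set $v=\Delta=0$ and $s=0$.\;
Test the $2d$ points $q(\pm4\delta e_i)$.\;
\While{$t<T$ \textnormal{and} $W\doteq\norm v^2+\norm\Delta^2+s<\delta^2$}{
\If{$\norm\Delta^2\ge\delta^2/d$}{Reset: $s\leftarrow s+\norm\Delta^2$, $\Delta\leftarrow0$, and test $q(2v)$.\;}
$t\leftarrow t+1$. Output $x_t=q(v+\Delta)$ and receive $\ell_t$.\;
$v\leftarrow v+A\ell_t$ and $\Delta\leftarrow\Delta+A\ell_t$.\;
}}
\textbf{Whenever a test rejects} a point $q$ with vector $a$: set $O\leftarrow O\cap\{u:\ip a{u-q}\le0\}$ and end the phase at once.\;
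\end{algorithm}

\section{Main Results}

We begin with the upper bounds.

\begin{theorem}[Projections]\label{thm:proj}
A deterministic learner achieves $\Reg_T\lesssim GD\sqrt T$ with $O(d^2\log T)$ projections. More generally, for every $Q\ge1$, a deterministic learner with a budget of $Q$ projections achieves
\[
\Reg_T\lesssim GD\Big(\sqrt T+T\min\big\{Q^{-1/2},\,e^{-cQ/d^2}\big\}\Big).
\]
\end{theorem}

\begin{theorem}[Separation and membership]\label{thm:mem}
Suppose $T\ge\max\{6,\,d\log(\kappa T)\}$.
\begin{enumerate}
\item[(a)] A deterministic learner achieves $\Reg_T\lesssim GD\sqrt T$ with $O(d^2\log(\kappa T))$ separation calls.
\item[(b)] For $\tau\in(0,1)$, a randomized learner with a budget of $O(d^2\log(\kappa T)\log(d\kappa T/\tau))$ membership calls achieves $\Reg_T\lesssim GD\sqrt T$ with probability at least $1-\tau$.
\end{enumerate}
\end{theorem}

\subsection{Lower Bounds}

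In the next two theorems the learner may use all four oracles, and is told that $rB\subseteq K$ for $r=D/(8\sqrt d)$.

\begin{theorem}[Below the threshold]\label{thm:below}
Let $d\ge d_0$ and $Q\le c\,d^2/\log d$. Every deterministic learner with budget $Q$ has
\[
\Reg_T\ge\frac{GD\,T}{2\sqrt{Q+1}}
\]
on some instance with affine losses.
\end{theorem}

\begin{theorem}[Above the threshold]\label{thm:above}
Let $d\ge96$, $\chi\doteq13+1280\,Q/d^2$ and $T\ge d^{\chi}$. Every learner with budget $Q$, randomized or not, has $\E\Reg_T\ge GD\,T\,d^{-\chi}$ on some instance.
\end{theorem}

\paragraph{Tightness.}
Suppose $T\ge d^{104}$ and a learner guarantees $\E\Reg_T\le GD\,T^{3/4}$. Theorem~\ref{thm:above} forces $d^\chi\ge T^{1/4}$, and hence $Q\gtrsim d^2\log T/\log d$. This matches Theorems~\ref{thm:proj} and~\ref{thm:mem}(a) up to one factor $\log d$, and Theorem~\ref{thm:mem}(b) up to one more logarithm. For shorter horizons, Theorem~\ref{thm:below} shows that deterministic $O(GD\sqrt T)$ regret needs $Q\gtrsim\min\{T,d^2/\log d\}$. So for $d\ge d_0$ and \emph{every} $T$, the deterministic projection complexity of optimal regret is $\min\{T,d^2\log T\}$, up to a factor $O(\log^2d)$.

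\subsection{Linear Optimization}

Offline, linear optimization and separation are dual to one another. Online, they have different exponents.

\begin{theorem}\label{thm:loo}
\begin{enumerate}
\item[(a)] Let $d\ge d_0$ and $Q\le c\,d^{5/2}/\log^{3/2}d$. Every deterministic learner with a budget of $Q$ linear optimization calls has $\Reg_T\ge GD\,T/d^4$ on some instance, even if it is told that $(D/d^4)B\subseteq K$.
\item[(b)] If $T\ge d\log T$, a deterministic learner achieves $\Reg_T\lesssim GD\sqrt T$ with $O(d^3\log^2T)$ such calls.
\end{enumerate}
\end{theorem}

For example, take $T=d^{10}$ and $\kappa=d^4$. A deterministic learner gets optimal regret from $O(d^2\log d)$ separation calls, but needs $\tilde\Omega(d^{5/2})$ linear optimization calls.

\section{Analysis Overview}

We first analyze Algorithm~\ref{alg:main}, and then turn to the lower bounds. Proofs not given in this section are in the appendices.

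\subsection{Upper Bound Analysis}\label{sec:upper}

All upper bounds follow from the next result.

\begin{theorem}\label{thm:core}
Run Algorithm~\ref{alg:main} with a test for $U$. Each $x_t$ is an explicit convex combination of accepted points. There are $O(d\log(\kappa T))$ phases, each with at most $3d$ tests and at most one rejection. For all $u\in U$,
\[
\sum_{t=1}^T\ip{\ell_t}{x_t-u}\le25\,GD\sqrt T+C\,GD\,\frac{d\log(\kappa T)}{\sqrt T}.
\]
\end{theorem}

The proof uses two lemmas. The first bounds the rescaled gradients, and keeps the dimension out of the leading term.

\begin{lemma}\label{lem:cov}
In every phase, $(\beta u,\beta)$ has a log-concave density, and $\norm{Aa}^2\le2\eta b\norm a^2$ for all $a\in\R^d$.
\end{lemma}

The second says that a phase makes progress however it ends.

\begin{lemma}\label{lem:phase}
Let $\Phi$ and $\Phi'$ be the potential at the start and at the end of a phase. Then $\Phi'\le\Phi$. If the phase ends with a rejection or with $W\ge\delta^2$, then $\Phi'\le(1-\delta^2)\Phi$.
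\end{lemma}

\begin{proof}[\bf Proof of Theorem~\ref{thm:core}]
\emph{Outputs.} At each output we have $\norm\Delta<\delta/\sqrt d$, so $\norm{4\Delta}_1<4\delta$. Hence $q(4\Delta)$ and $q(0)$ are convex combinations of the points $q(\pm4\delta e_i)$. The vector $\bar v=v-\Delta$ is either $0$ or the value of $v$ at the last reset, when $q(2\bar v)$ was accepted. The first claim follows from
\[
x_t=\tfrac12q(2\bar v)+\tfrac12q(4\Delta).
\]
Each reset adds at least $\delta^2/d$ to $s$ and leaves $s<\delta^2$. So a phase has at most $d$ resets and $3d$ tests.

\emph{Number of phases.} Since $\norm{x_t}\le D$, we have $|\psi_t|\le M\doteq27GDT$ on $DB$. Let $\epsilon=T^{-2}$, so that $\epsilon\beta_0M\le1$. The initial potential is at most $\bar\Phi\doteq\vol(DB)\beta_0^{d+3}/(d+3)$. At any time, restricting \eqref{eq:potential} to $u\in U$ and $\beta\le\epsilon\beta_0$ gives
\[
\Phi\ge e^{-1}\kappa^{-d}\epsilon^{d+3}\,\bar\Phi .
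\]
By Lemma~\ref{lem:phase}, there are at most $1+\delta^{-2}\big(1+d\log\kappa+2(d+3)\log T\big)$ phases.

\emph{Regret.} Let $u^*\in U$ satisfy $\psi_T(u^*)\ge0$. By concavity, $\psi_T\ge\psi_T(u^*)-2\epsilon M$ on the set $(1-\epsilon)u^*+\epsilon U\subseteq U$. Restricting the final potential to this set and to $\beta\ge\beta_0/2$ gives
\[
\bar\Phi\ge\Phi\ge\tfrac12\,\bar\Phi\,(\epsilon/\kappa)^d\exp\big(\beta_0\psi_T(u^*)/2-2\big).
\]
Thus $\psi_T\le(2/\beta_0)\big(3+d\log(\kappa T^2)\big)$ on $U$. The bound follows because $2/\beta_0=4GD/(\delta^2\sqrt T)$ and $D^2/(2\eta)+\gamma T\le25GD\sqrt T$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:proj}]
If $T\le d\log T$, use projected gradient descent. Otherwise let $\epsilon=D/T$ and $U=K+\epsilon B$, which fits Definition~\ref{def:test} with radius $2D$ and $\kappa=2T$.

To test $q$, obtain its projection $p$. If $\norm{q-p}\le\epsilon$, accept and call $p$ the \emph{witness} of $q$. Otherwise reject with $a=q-p$. This is valid because $\ip a{u-q}\le\epsilon\norm a-\norm a^2\le0$ on $U$.

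When the algorithm outputs $x_t$, play the same convex combination $\tilde x_t$ of the witnesses, and feed back $\ell_t\in\partial f_t(\tilde x_t)$. Then $\tilde x_t\in K$, and for $u\in K$,
\[
f_t(\tilde x_t)-f_t(u)\le\ip{\ell_t}{x_t-u}+G\epsilon .
\]
Theorem~\ref{thm:core} now gives the first claim, say with $C_1d^2\log T$ projections.

For a general budget, group the rounds into
\[
T'=\min\big\{T,\ \max\{Q,\lfloor e^{Q/(C_1d^2)}\rfloor\}\big\}
\]
blocks of length at most $\lceil T/T'\rceil$, and treat each block as one round. Use gradient descent if $T'\le Q$, and the first claim otherwise. At most $Q$ projections are made, and the regret is $O(GDT/\sqrt{T'})$.
\end{proof}

Theorem~\ref{thm:mem}(a) is Theorem~\ref{thm:core} with $U=K$. For part (b), an acceptance costs one membership call and a rejection costs $\tilde O(d)$ of them. Since a phase has at most one rejection, the two costs are balanced. The details, and the proof of Theorem~\ref{thm:loo}(b), are in Appendix~\ref{app:upper}.

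\subsection{Lower Bound Analysis}\label{sec:lower}

Call a point \emph{known} once an oracle has returned it as a projection or a maximizer, or has confirmed that it lies in $K$. Each call adds at most one known point. By rescaling, we may choose $G$ and $D$ freely in each construction.

\begin{lemma}\label{lem:hull}
Suppose the learner is told that $rB\subseteq K$. Almost surely, each of its plays lies in the convex hull of $rB$ and the points known at that time.
\end{lemma}

\begin{proof}[\bf Proof of Theorem~\ref{thm:below}]
Let $\lambda=\log(4d^2)$. A uniform unit vector $s$ in a $k$-dimensional subspace satisfies $\Prob(|\ip sy|>\epsilon\norm y)\le2e^{-k\epsilon^2/2}$. So for any family of at most $d^2$ vectors $y$, the subspace contains a unit vector $s$ with
\begin{equation}\label{eq:flat}
|\ip sy|\le\sqrt{2\lambda/k}\,\norm y\quad\text{for all $y$ in the family.}
\end{equation}

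Set $m=\lfloor d/4\rfloor$, $w=\lceil8\lambda\rceil$ and $n=\lfloor m/(8\lambda)\rfloor$. Then $d-nw\ge2m$, and $Q<nm$ for suitable $c$ and $d_0$. Let
\[
K=(n^{-1/2}B^w)^n\times B^{d-nw},\qquad x=(y_1,\dots,y_n,z),\qquad G=D=\sqrt2 .
\]
The learner is deterministic, so the adversary can simulate its calls. Let $t_i$ be the number of rounds played after exactly $i$ calls. These rounds belong to stage $k=\lfloor i/m\rfloor+1\le n$. In stage $k$, call a known point \emph{old} if it came from the first $(k-1)m$ calls, and \emph{new} otherwise. There are fewer than $m$ new points.

Using \eqref{eq:flat}, choose once per stage a unit vector $s_k$ with $\ip{s_k}{y_k}\le1/(2\sqrt n)$ at all old points. For each $i$, choose a unit vector $v_i$ orthogonal to the $z$-part of every new point, such that $|\ip{v_i}z|\le\sqrt{2\lambda/m}\le1/(2\sqrt n)$ at all old points. Pick its sign so that $\ip{v_i}{\sum_{j<i}t_jv_j}\ge0$. In these $t_i$ rounds the loss is
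\[
f(x)=n^{-1/2}-\ip{s_k}{y_k}-\ip{v_i}z .
\]
It is nonnegative at old points, at new points and on $rB$. By Lemma~\ref{lem:hull}, the learner's total loss is nonnegative.

Let $S=\sum_it_iv_i$. The comparator with $y_k=s_k/\sqrt n$ and $z=S/\norm S$ has total loss $-\norm S$. The choice of signs gives $\norm S^2\ge\sum_{i=0}^Qt_i^2\ge T^2/(Q+1)$.
\end{proof}

The other two lower bounds are proved in Appendix~\ref{app:lower}. For Theorem~\ref{thm:above}, the fixed directions $s_k$ are replaced by nested random caps, so each block of coordinates can be reused at finer scales. For Theorem~\ref{thm:loo}(a), a resisting oracle hides the comparator through about $d^2$ changes of direction, and a simplex factor forces the learner to spend about $\sqrt d$ calls on each.

\section{Conclusion}

Against an adaptive adversary, optimal regret in OCO costs $\tilde\Theta(d^2)$ calls to a projection, separation or membership oracle. With somewhat fewer projections, mini-batching is already optimal among deterministic learners. Logarithmic gaps remain, and we have not optimized constants or the cost of computing \eqref{eq:frame}. For linear optimization we do not determine the exponent of $d$: our bounds place it in $[5/2,3]$ for deterministic learners and in $[2,3]$ for randomized ones.

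\appendix

\section{Missing Proofs in Section~\ref{sec:upper}}\label{app:upper}

\subsection{Technical Lemmas}

\begin{lemma}\label{lem:lc}
Let $Z$ be a real random variable with a log-concave density.
\begin{enumerate}
\item[(a)] If $\E Z^2\le1/16$, then $\E e^Z\le1+\E Z+4\E Z^2$.
\item[(b)] $\Prob(Z>0)\ge1/e-|\E Z|/\sqrt{\Var Z}$.
\item[(c)] If $Z\ge0$, then $\E Z^2\le2(\E Z)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use facts from \cite[Section~5]{lv}. With $\sigma^2=\E Z^2$, we have $\Prob(|Z|>s\sigma)\le e^{1-s}$, and so $\E|Z|^k\le e\,k!\,\sigma^k$. Hence $\E e^Z\le1+\E Z+e\sigma^2/(1-\sigma)$, which gives (a). Next, $\Prob(Z\ge\E Z)\ge1/e$ and the density is at most $1/\sqrt{\Var Z}$, which gives (b). Finally, for $Z\ge0$ the sequence $\E Z^k/k!$ is log-concave, which gives (c).
\end{proof}

\begin{lemma}[Brascamp--Lieb \cite{bl,bobkov}]\label{lem:bl}
Consider a probability density proportional to $e^{-V}$ on an open convex set, where $V$ is $C^2$ with positive definite Hessian. Every smooth square-integrable $F$ satisfies $\Var F\le\E\ip{\nabla F}{(\nabla^2V)^{-1}\nabla F}$.
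\end{lemma}

\begin{lemma}[Lee, Sidford and Vempala \cite{lsv}]\label{lem:lsv}
Let $K'$ be convex with $r'B\subseteq K'\subseteq DB$, and let $0<\epsilon<1/2$. There is a randomized procedure that, given $q$, makes $O(d\log(dD/(r'\epsilon)))$ membership calls to $K'$ and with probability at least $1-\epsilon$ does one of the following. Either it correctly asserts that $q\in K'+\epsilon DB$, or it returns a unit vector $a$ such that $\ip ax\le\ip aq+\epsilon D$ whenever $x+\epsilon DB\subseteq K'$.
\end{lemma}

\subsection{Analysis of a Phase}

\begin{proof}[\bf Proof of Lemma~\ref{lem:cov}]
Put $y=\beta u$. The pair $(y,\beta)$ has density proportional to $e^{-V}$ on the convex set $\{0<\beta<\beta_0,\ y/\beta\in\operatorname{int}O\}$, where
\[
V(y,\beta)=\frac{\norm y^2}{2\eta\beta}-2\log\beta+(\text{a linear function of }(y,\beta)).
\]
The second derivative of $V$ in a direction $(h,k)\neq0$ is
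\[
\frac{\norm{h-ku}^2}{\eta\beta}+\frac{2k^2}{\beta^2}>0,
\]
so the density is log-concave.

Let $F=\ip aY=\ip a{y-\beta\mu}$, so that $\E F=0$ and $\E F^2=\norm{Aa}^2$. The derivative of $F$ in the direction $(h,k)$ is $\ip a{h-ku}+k\ip a{u-\mu}$. Therefore
\[
\ip{\nabla F}{(\nabla^2V)^{-1}\nabla F}=\eta\beta\norm a^2+\tfrac12\beta^2\ip a{u-\mu}^2=\eta\beta\norm a^2+\tfrac12F^2 .
\]
Lemma~\ref{lem:bl} gives $\E F^2\le\eta b\norm a^2+\frac12\E F^2$, as required.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:phase}]
Expectations refer to the law at the start of the phase. Let $\xi=\beta/b$ and $X=A^{-1}Y$. Then $\E\xi=1$, $\E X=0$ and $\E XX^\top=I$. Every nonzero linear function of $(X,\xi)$ has a log-concave density by Lemma~\ref{lem:cov}. In particular, $\E\xi^2\le2$ by Lemma~\ref{lem:lc}(c).

\emph{Change of the integrand.} Let $g_t=A\ell_t$. Lemma~\ref{lem:cov} and $b\le\beta_0$ give $12\norm{g_t}^2\le b\gamma$ and $\norm{g_t}\le\delta$. In particular, $\norm v\le2\delta$ throughout the phase. Let $v_t,\Delta_t$ be the values used to form $x_t$, and let $v,\Delta,s,W$ be the final values. Summing over the rounds of the phase,
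\[
2\sum_t\ip{g_t}{v_t}=\norm v^2-\sum_t\norm{g_t}^2,\qquad
2\sum_t\ip{g_t}{\Delta_t}=s+\norm\Delta^2-\sum_t\norm{g_t}^2 .
\]
Since $\ip{\ell_t}{x_t-\mu}=-(12/b)\ip{g_t}{v_t+\Delta_t}$, it follows that
\[
\sum_t\big(\ip{\ell_t}{x_t-\mu}-\gamma\big)\le-6W/b .
\]
Also $\beta\sum_t\ip{\ell_t}{\mu-u}=-\ip vX$. Let $\omega=\min\{W,4\delta^2\}$, and note that $\omega\ge\norm v^2$. Over the phase, $\beta\psi(u)$ therefore increases by at most
\[
Z\doteq-6\omega\xi-\ip vX .
\]
We have $\E Z=-6\omega$ and $(\E Z^2)^{1/2}\le6\sqrt2\,\omega+\sqrt\omega\le1.02\sqrt\omega\le3\delta$. Lemma~\ref{lem:lc}(a) gives
\[
\Phi'/\Phi\le\E e^Z\le1-6\omega+4.2\,\omega\le1-\omega ,
\]
which is trivially true if $\omega=0$. This proves $\Phi'\le\Phi$ and settles the case $W\ge\delta^2$.

\emph{Rejection.} Suppose $q(w)$ is rejected with a vector $a$, scaled so that $e=Aa$ has unit norm. Every tested point has $\norm w\le4\delta$. The cut removes the region where
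\[
Z'\doteq\beta\ip a{u-q(w)}=\ip eX+12\,\xi\ip ew
\]
is positive. Here $|\E Z'|\le48\delta$, and $\sqrt{\Var Z'}\ge1-48\delta$ because $\Var\xi\le1$. By Lemma~\ref{lem:lc}(b), $\Prob(Z'>0)\ge0.3$. Using $e^Z\ge1-|Z|$,
\[
\Phi'/\Phi\le\E e^Z-\E\big[e^Z\mathbf 1\{Z'>0\}\big]\le1-0.3+3\delta\le1-\delta^2 . \qedhere
\]
\end{proof}

\subsection{Tests from Other Oracles}

\begin{proof}[\bf Proof of Theorem~\ref{thm:mem}(b)]
Let $K'=(1-1/T)K$ and $U=(1-3/T)K$. Both contain $(r/2)B$, and by convexity
\[
K'+(r/T)B\subseteq K,\qquad U+(2r/T)B\subseteq K' .
\]
Let $N=O(d\log(\kappa T))$ be the bound on the number of phases in Theorem~\ref{thm:core}, and let $\epsilon=\tau/(\kappa TN)$. Then $\epsilon D\le r/T$.

To test $q$, make one membership call and accept if $q\in K$. Otherwise run Lemma~\ref{lem:lsv} on $K'$. As $q\notin K'+\epsilon DB$, a successful run returns a vector $a$. For $u\in U$, the point $x=u+\epsilon Da$ satisfies $x+\epsilon DB\subseteq K'$. Hence $\ip au\le\ip aq$, and the rejection is valid.

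If a run returns no vector, or $O$ loses its interior, or more than $N$ phases are needed, we play $0$ from then on. Thus all plays are feasible, and the number of calls is at most $N\cdot O(d\log(d\kappa T/\tau))$. All runs succeed with probability at least $1-N\epsilon\ge1-\tau$, and then Theorem~\ref{thm:core} applies. Replacing a comparator $u\in K$ by $(1-3/T)u$ costs at most $3GD$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:loo}(b)]
We use a separate-or-decompose routine, as in \cite{garber}. Let $\epsilon=D/T$ and $U=K+\epsilon B$, with radius $4D$ in Definition~\ref{def:test}. If $\norm q>2D$, reject with $a=q$. Otherwise start from $S=B$ and repeat the following step.

Let $a$ be the centroid of $S$, and let $p$ maximize $\ip a\cdot$ over $K$. If $\ip a{q-p}>\epsilon$, reject with $a$, which is valid for $U$. Otherwise, if $q$ is within $3\epsilon$ of the hull of the points $p$ found so far, accept, with the nearest point of that hull as witness. If neither holds, intersect $S$ with $\{a':\ip{a'}{q-p}\ge\epsilon\}$. This multiplies its volume by at most $1-1/e$ \cite{grunbaum}.

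While the routine continues, some unit vector $a^*$ has $\ip{a^*}{q-p}\ge3\epsilon$ for all points $p$ found. Since $\norm{q-p}\le3D$, the set $S$ then contains the ball of radius $\epsilon/(6D)$ around $a^*/2$. So a test takes $O(d\log T)$ calls. We conclude by playing witnesses, as in the proof of Theorem~\ref{thm:proj}.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[\bf Proof of Lemma~\ref{lem:hull}]
If $x_t$ lies outside the hull, then some closed halfspace $H$ with rational coefficients contains the hull but not $x_t$. Fix such an $H\supseteq rB$. The set $K\cap H$ is a legal instance. Give it oracles that copy the answer for $K$ whenever that answer is valid for $K\cap H$.

Run the learner on both instances, with the same adversary and the same random choices. The two runs agree as long as all known points lie in $H$. The learner is almost surely feasible on $K\cap H$, so with probability one it does not leave $H$ during this time. A union over the countably many $H$ and $t$ completes the proof.
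\end{proof}

\subsection{Proof of Theorem~\ref{thm:above}}

Let $m=2\lfloor d/6\rfloor$, so that $m\ge32$ and $d/4\le m\le d/3$. Set
\[
J=\Big\lfloor\frac{16Q}{m^2}\Big\rfloor+1,\quad L=mJ,\quad \zeta=\frac1{m^2},\quad \sigma=\frac{\zeta}{5\sqrt m},\quad \alpha=4\sigma^2m,\quad \rho=\frac{\sigma^{2J+2}}2,\quad R=\frac{\zeta T}{4^J}.
\]
Note that $4\alpha<\zeta^2$ and $5J+8\le\chi$.

\paragraph{The Set.}
Let $P=\{(a,s):a^2\le s\le1\}$ and $K=P^m\times B^{d-2m}$, with points $x=((a_i,s_i)_{i\le m},z)$. We take the point with all $(a_i,s_i)=(0,1/2)$ and $z=0$ as the origin. Around it, $K$ contains the ball of radius $r=1/8$ and lies in the ball of radius $D=\sqrt d$.

Each factor $i$ has a center $\theta_i$ and a width $w_i$, initially $0$ and $1/2$. Define the affine functions
\[
h_i(x)=\frac{s_i-2\theta_ia_i+\theta_i^2}{w_i^2}=\frac{(a_i-\theta_i)^2+(s_i-a_i^2)}{w_i^2},\qquad H=\sum_{i\le m}h_i .
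\]
They are nonnegative on $K$. A point of $K$ is \emph{fresh} if all $h_i<1$ there, and \emph{stale} otherwise. Every point of the inner ball is stale at the start.

To \emph{refine} factor $i$, replace $(\theta_i,w_i)$ by $(\theta_i\pm\sigma w_i,\sigma w_i)$, with a new uniform sign. The condition $h_i<1$ says that $(a_i,\sqrt{s_i-a_i^2})$ lies in the open disc of radius $w_i$ around $(\theta_i,0)$. The two possible new discs are disjoint and lie inside the old one. Hence stale points stay stale, and a fresh point stays fresh for at most one of the two signs.

\paragraph{The Adversary.}
The game has up to $L$ \emph{levels}, each made of $m$ \emph{segments}. Each level starts with an empty list of vectors. At the start of a segment, the adversary picks a unit vector $v$ that is orthogonal to the list and satisfies $\ip vS\ge0$. Here $S$ is the sum, over all past rounds, of the vector $v$ used in that round. Throughout the segment the loss is
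\[
f(x)=\rho\Big[\big(H(x)/\alpha-1\big)_+-\ip vz\Big].
\]
A play with $H(x_t)\le2\alpha$ and $\ip v{z_t}\ge\zeta$ is a \emph{hit}. A hit ends the segment, and $z_t$ is added to the list. After $m$ hits the level is complete and one factor is refined, in cyclic order.

The adversary \emph{wins} at round $t$ if the current segment, including round $t$, has length at least $\zeta t+R$. After a win, or after $L$ complete levels, all losses are zero. This strategy looks only at past plays.

Each factor is refined at most $J$ times and $|\theta_i|\le1/2$. So $\norm{\nabla H}/\alpha\le4\sqrt{2m}\,\sigma^{-2J}/\alpha\le\sigma^{-2J-2}$, and we may take $G=1$.

\paragraph{Step 1: Regret.}
Let $\theta_i^*$ be the final centers and $S$ the final sum. Take the comparator $u$ with factors $(\theta_i^*,\theta_i^{*2})$ and a unit vector $z$ with $\ip Sz=\norm S$. At all times $|\theta_i^*-\theta_i|\le2\sigma w_i$, so $H(u)\le\alpha$. The total loss of $u$ is therefore $-\rho\norm S$.

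The learner's loss is at least $-\rho$ at a hit and at least $-\rho\zeta$ in any other round. There are at most $m^2J$ hits. Hence $\Reg_T\ge-\rho(\zeta T+m^2J)$ always. After a win at round $t$ we have $\norm S\ge\ip vS\ge\zeta t+R$, so $\Reg_T\ge\rho(R-m^2J)$.

\paragraph{Step 2: Without a Win, All Levels Are Completed.}
Suppose there is no win and some level is not completed. Then at most $m^2J$ segments cover all $T$ rounds. Their last rounds $T_1<T_2<\cdots$ satisfy $T_j-T_{j-1}<\zeta T_j+R$, where $T_0=0$. Equivalently,
\[
(1-\zeta)(T_j+R/\zeta)<T_{j-1}+R/\zeta .
\]
This gives $T<(R/\zeta)(1-\zeta)^{-m^2J}\le(R/\zeta)4^J=T$, a contradiction.

\paragraph{Step 3: Completing All Levels Is Unlikely.}
We claim that more than $m/2$ known points are fresh when a level is completed, just before the refinement. Let $z^1,\dots,z^m$ be the list and $\Gamma$ its Gram matrix. Each $z^j$ is at distance at least $\zeta$ from the span of its predecessors, so $\det\Gamma\ge\zeta^{2m}$.

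By Lemma~\ref{lem:hull}, each hit is a convex combination of known points and points of the inner ball. The function $H$ is affine, nonnegative on $K$, and at least $1$ at stale points. So the stale points carry weight at most $2\alpha$. Thus each $z^j$ is within $2\alpha$ of the span of the $z$-parts of the fresh known points.

Suppose this span had dimension at most $m/2$. Then the $m/2$ smallest eigenvalues of $\Gamma$ would sum to at most $4\alpha^2m$, while all its eigenvalues sum to at most $m$. By the AM--GM inequality,
\[
\det\Gamma\le2^{m/2}(8\alpha^2)^{m/2}=(4\alpha)^m<\zeta^{2m}.
\]
This contradiction proves the claim.

Given the past, each refinement therefore turns at least $m/4$ known points from fresh to stale with probability at least $1/2$. There are at most $Q$ known points, so this can happen at most $4Q/m\le L/4$ times. By comparison with a binomial variable and Hoeffding's inequality, all $L$ levels are completed with probability at most $e^{-L/8}\le e^{-4J}$.

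\paragraph{Step 4: Conclusion.}
Since $\zeta T=4^JR$, the three steps give
\[
\E\Reg_T\ge\rho\Big[\big(1-e^{-4J}-4^Je^{-4J}\big)R-m^2J\Big]\ge\rho\,(0.9R-m^2J)\ge\frac{\rho R}2 .
\]
The last inequality uses $T\ge d^{5J+8}$. Finally, $\sigma/2\ge d^{-5/2}$ and $\zeta\ge d^{-2}$, so
\[
\frac{\rho R}2=\Big(\frac\sigma2\Big)^{2J+2}\zeta T\ge d^{-5J-7}\,T\ge GD\,T\,d^{-\chi}.
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:loo}(a)}

We build a random instance by simulating the learner, and show that some outcome has large regret. Let
\[
m=\lfloor d/3\rfloor,\quad \epsilon=d^{-10},\quad \nu=\sqrt{2\log(1/\epsilon)},\quad w=\Big\lfloor\frac m{256\nu^4}\Big\rfloor,\quad M=mw,\quad k=\lfloor\nu\sqrt m\rfloor .
\]
For suitable $c$ and $d_0$ we have $w\geq 1$ and $Q<Mk\le m^3$. We take $G=d^{5/2}$, $D=d^{3/2}$ and $r=D/d^4=1/G$. Points are written $(y,z,\pi)\in(\R^m)^3$, padded with zeros to lie in $\R^d$.

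\paragraph{The Hidden Point.}
Draw $s,v_1,\dots,v_M$ independently and uniformly from $\{\pm1\}^m$. Let
\[
c_j=M^{-1/2}\sum_{i\le j}v_i,\qquad u=(s,c_M).
\]
Let $\cF_j$ be generated by $v_1,\dots,v_j$ and the first $\lceil j/w\rceil$ coordinates of $s$, which we call \emph{revealed} at step $j$. The point $u_j=\E[u\mid\cF_j]$ has $z$-part $c_j$, and its unrevealed $y$-coordinates are zero.

Given $\cF_j$, the vector $u-u_j$ is $1$-sub-Gaussian in every direction. By Jensen's inequality, an event $E$ with $\Prob(E\mid\cF_j)\ge\epsilon$ then satisfies
\begin{equation}\label{eq:near}
\big\|\E[u\mid\cF_j,E]-u_j\big\|\le\nu .
\end{equation}

Call number $i$ belongs to step $\lceil i/k\rceil$. A round played after exactly $i$ calls belongs to step $\lfloor i/k\rfloor+1\le M$. The answers and losses of step $j$ will depend only on $\cF_j$. Hence the number $t_j$ of rounds in step $j$ is $\cF_j$-measurable.

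\paragraph{The Oracle.}
The set will be $K=(K_0\times\Sigma)+rB$, where $K_0\subset\R^{2m}$ and $\Sigma=\conv\{e_i-\mathbf 1/m:i\le m\}$. An answer for $K$ consists of an answer for $K_0$, a maximizing vertex of $\Sigma$ and a maximizer over $rB$. It remains to describe the answers for $K_0$.

We keep a list of answers, initially $\{0\}$, and a set $O$, initially $\R^{2m}$. Consider a query with component $a\in\R^{2m}$ in step $j$. If $\Prob(u\in O\mid\cF_j)\ge\epsilon$, let $\tau$ be the largest number for which
\[
E=\{u\in O,\ \ip au\ge\tau\}
\]
has conditional probability at least $\epsilon$, and form the candidate $\E[u\mid\cF_j,E]$. Otherwise there is no candidate. Return the maximizer $p$ of $\ip a\cdot$ among the listed answers and the candidate, breaking ties toward the earliest. Add $p$ to the list, and intersect $O$ with $\{x:\ip ax\le\ip ap\}$.

By convexity a candidate lies in the current $O$, so all listed answers always lie in $O$. The transcript is thus valid for the hull of the answers, and the simulation is well defined. Each call removes $u$ from $O$ with probability at most $\epsilon$, because $\ip ap\ge\tau$ whenever there is a candidate. If $u$ lies in the final $O$, then the transcript is also valid for
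\[
K_0=\conv(\text{answers}\cup\{u\}).
\]
All $y$-coordinates in $K_0$ lie in $[-1,1]$, and all $z$-coordinates lie in $[-m,m]$. Therefore $rB\subseteq K\subseteq DB$.

\paragraph{The Losses.}
In step $j$ the loss is $f(x)=\varphi_j(y,z)+4m^2\norm\pi_1$, where
\[
\varphi_j(y,z)=-\ip{v_j}{z-c_{j-1}}+4m^2\sum_{i\le\lceil j/w\rceil}(1-s_iy_i).
\]
It is convex and $G$-Lipschitz. The first term of $\varphi_j$ is at most $2m^2$ in absolute value on $K_0$.

\paragraph{A Good Event.}
Let $\mathcal G$ be the event that the following three statements hold.
\begin{enumerate}
\item[(i)] $u$ lies in the final $O$.
\item[(ii)] $\ip{v_j}{z-c_{j-1}}\le\nu\norm{z-c_{j-1}}$ for every $j$ and every answer $(y,z)$ listed before step $j$.
\item[(iii)] $\norm{c_j-c_{j'}}\le11\nu$ whenever $0\le j-j'\le5\nu^2w$.
\end{enumerate}
Statement (i) fails with probability at most $Q\epsilon$. Since $v_j$ is independent of $\cF_{j-1}$, Hoeffding's inequality shows that (ii) fails with probability at most $M(Q+1)\epsilon$. In (iii), the difference is sub-Gaussian with variance proxy $5\nu^2/m$. A $\frac12$-net of the sphere of size $5^m$ bounds the failure probability for one pair by $5^me^{-3m}\le e^{-m}$. Thus $\Prob(\mathcal G)\ge1-d^{-3}$ for large $d$.

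\paragraph{The Learner's Loss.}
Work on $\mathcal G$ and fix a round of step $j$. We first bound $\varphi_j$ at an answer $(y,z)$ that was listed before step $j$.

If some revealed coordinate has $s_iy_i\le1/2$, then $\varphi_j(y,z)\ge0$. This covers the initial answer $0$. Otherwise, let $j'<j$ be the step in which the answer was created. By \eqref{eq:near}, at most $4\nu^2$ of the coordinates unrevealed at step $j'$ have $|y_i|>1/2$. So $\lceil j/w\rceil-\lceil j'/w\rceil\le4\nu^2$, which gives $j-j'\le5\nu^2w$. Then \eqref{eq:near} and (iii) give $\norm{z-c_{j-1}}\le12\nu$, and (ii) gives $\varphi_j(y,z)\ge-12\nu^2$.

At an answer created in step $j$, \eqref{eq:near} gives
\[
\varphi_j\ge-m/\sqrt M-\nu\sqrt m\ge-2\nu\sqrt m .
\]

By Lemma~\ref{lem:hull}, the play is within $r$ of a convex combination $x=(y,z,\pi)$ of the origin and the returned points of $K_0\times\Sigma$. The points returned in step $j$ use at most $k$ vertices of $\Sigma$. The total weight on the $i$-th vertex is at most $\pi_i+1/m$. So these points carry weight at most $k/m+\norm\pi_1$, and
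\[
f(x)\ge-12\nu^2-2\nu\sqrt m\,\big(k/m+\norm\pi_1\big)+4m^2\norm\pi_1\ge-14\nu^2 .
\]
As $Gr=1$, the learner's total loss on $\mathcal G$ is at least $-(14\nu^2+1)T$.

\paragraph{The Comparator's Loss.}
The point $(u,0)$ has total loss $\Lambda=-\sum_jt_j\ip{v_j}{c_M-c_{j-1}}$. Since $t_j$ is $\cF_j$-measurable,
\[
\E\Lambda=-T\,m/\sqrt M\le-16\nu^2T .
\]
Also $|\Lambda|\le2m^2T$, so $\E[\Lambda\mathbf 1_{\mathcal G}]\le-(16\nu^2-1)T$. Hence some outcome in $\mathcal G$ has $\Lambda\le-(16\nu^2-1)T$.

Fix the set, the oracle and the losses of that outcome, answering all other queries with arbitrary maximizers. The deterministic learner reproduces the simulated transcript on this instance. Its regret is at least $(2\nu^2-2)T\ge T=GD\,T/d^4$. \qed

\end{document}
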